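# A Short Proof of the Recovery Guarantee for Compressed Smooth Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

Compressed Smooth Sparse Decomposition (CSSD) separates a smooth background from sparse anomalies using a small number of linear measurements. Its main guarantee, due to Mou and Shi, bounds the errors of both recovered components. We give a self-contained, three-step proof of this guarantee. The key step applies the restricted isometry property to two independent random sparsifications of the residual. The resulting error constant is at most the square root of each original constant.

The printed statement needs a correction, since it is false for some non-orthogonal anomaly bases. We give a counterexample and repair the definition of one parameter. For orthogonal anomaly bases, which the original argument tacitly assumes, this parameter does not change. We also shorten the proof of the accompanying bound on the number of measurements.

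*Key words*: compressive sensing; smooth sparse decomposition; restricted isometry property; empirical method.

## 1 Introduction

Inspection images often show a few small defects on a slowly varying background. Smooth Sparse Decomposition (Yan et al., 2017) separates the two parts, but it needs the whole image. To lower the cost of acquisition and transmission, Mou and Shi (2022) proposed CSSD, which works directly on compressive measurements. They showed that random matrices have the Restricted Isometry Property (RIP) on smooth plus sparse signals (their Theorem 2.3). Their main result states that the RIP guarantees stable recovery of both components (their Theorem 2.4). Below, "original" refers to the arXiv version of that paper.

The original recovery proof, the only one we know, follows Candès et al. (2006) and Tanner and Vary (2020). It sorts the coefficient error into blocks, estimates three kinds of cross terms, and solves two coupled inequalities.

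Two other lines of work are close. For an unknown vector with one dense block and one sparse block, Bandeira et al. (2013) project out the dense block and invoke a standard recovery theorem. For correlated designs, Rudelson and Zhou (2013), Oliveira (2013), and Lecué and Mendelson (2017) use Maurey's empirical method (Pisier, 1981) to extend lower bounds from sparse vectors to approximately sparse ones. Neither line gives the CSSD guarantee directly:

(i) Projection leaves the work to the cited recovery theorem, whose hypothesis excludes badly scaled anomaly bases.

(ii) The reduction principle of Rudelson and Zhou, which is the result closest to ours, needs the RIP at a much larger sparsity level than CSSD assumes, and it has no background component.

In this paper, we apply the empirical method to the whole residual, background included, and polarize two independent samples. No sorting, blocks, or coupled inequalities are needed. The original theorem cannot be proved literally as printed, because it is false in that form. We prove it with the same threshold and the same formulas for the constants, using the RIP convention of the original proof and a corrected definition of the conditioning parameter $\gamma$.

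Section 2 states the results. Section 3 gives the counterexamples that make a correction necessary, and Section 4 concludes. The proofs are in the appendices, with the main one in Appendix B.

## 2 Compressed Smooth Sparse Decomposition Framework

Fix a background basis $B\in\mathbb R^{n\times r}$, an anomaly basis $B_a\in\mathbb R^{n\times q}$ with $q\le n$, and a sparsity level $1\le s\le q$. Given a sensing matrix $A\in\mathbb R^{p\times n}$ and measurements $y'=Ay$, CSSD solves

$$
\min_{\theta,\theta_a}\|\theta_a\|_1\quad\text{s.t.}\quad\|A(B\theta+B_a\theta_a)-y'\|\le\epsilon_1. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere.

### 2.1 The set of smooth plus sparse signals

**Definition 2.1.** *Local support and incoherence. Each column $b_i$ of $B_a$ has at most $l$ nonzero entries. For a matrix $U$ whose columns are an orthonormal basis of the range of $B$, we have $\|U^Te_i\|^2\le\mu r/n$ for $1\le i\le n$. We write*

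$$
\eta=\sqrt{\mu rsl/n},\qquad \beta=\max_i\|b_i\|. \qquad ∎
$$

A vector $m$ in the range of $B$ has entries $m_i=\langle U^Te_i,U^Tm\rangle$, so

$$
\|m\|_\infty\le\sqrt{\mu r/n}\,\|m\|. \tag{2}
$$

**Definition 2.2.** *The set of smooth plus $k$-sparse signals is*

$$
MS_k=\{B\theta+B_a\theta_a:\ \theta\in\mathbb R^r,\ \|\theta_a\|_0\le k\}. \qquad ∎
$$

### 2.2 Compressive sensing for smooth plus sparse signals

**Definition 2.3.** *The restricted isometry constant (RIC) $\delta_k$ is the least number such that*

$$
(1-\delta_k)\|y\|^2\le\|Ay\|^2\le(1+\delta_k)\|y\|^2\qquad\text{for all }y\in MS_k.
$$

*The RIC $\delta_{B_a,k}$ of $B_a$ is defined in the same way on the $k$-sparse vectors of $\mathbb R^q$.* ∎

The original notation for $\delta_k$ is $\delta_{r,k,\mu,l}$. The original definitions are printed without squares, but the recovery proof and its constants use squares, as we do. Example 3.2 shows that the recovery theorem fails under the other reading.

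**Definition 2.4.** *A random matrix $A$ is nearly isometric (Baraniuk et al., 2008) if, for every unit vector $y$ and every $0<\epsilon<1$,*

$$
\mathbb E\|Ay\|^2=1,\qquad \Pr\big(\big|\|Ay\|^2-1\big|\ge\epsilon\big)\le2e^{-pc_0(\epsilon)},
$$

*where $c_0(\epsilon)>0$ depends only on $\epsilon$.* ∎

**Theorem 2.1.** *Let $A$ be nearly isometric, $1\le k\le q$, and $0<\delta<1$. Put $c_1=c_0(\delta/2)/2$ and $c_2=1/c_1$. Then $\delta_k\le\delta$ with probability at least $1-e^{-c_1p}$, provided that*

$$
p\ge c_2\Big(\ln2+r\ln9+k\big(1+\ln9+\ln\tfrac nk\big)\Big). \qquad ∎
$$

Theorem 2.1 needs neither incoherence nor an RIP for $B_a$. It also bounds the unsquared RIC, which is no larger than the squared one. Appendix A contains the proof.

The original Theorem 2.3 has $24\tau_1/\delta$ and $24\tau_0/\delta$ in place of the two 9's, where $\tau_0\ge1$ and $\tau_1\ge2\|B^\dagger\|$. It therefore follows whenever $\tau_1\ge3\delta/8$, for instance when the columns of $B$ have unit norm. Some normalization of this kind is necessary: scaling up $B$ leaves $MS_k$ unchanged and sends the original lower bound on $p$ to $-\infty$.

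### 2.3 Compressed smooth sparse decomposition

The original guarantee depends on the conditioning of $B_a$ through one number $\gamma$, which is set to

$$
\gamma=\sqrt{\frac{1+\delta_{B_a,2s}}{1-\delta_{B_a,2s}}}. \tag{3}
$$

The property of $\gamma$ that we need is the restricted eigenvalue condition of Bickel et al. (2009).

**Definition 2.5.** *A number $\gamma\ge1$ is admissible if*

$$
\beta\|h_T\|\le\gamma\|B_ah\|\quad\text{whenever } |T|\le s \text{ and } \|h_{T^c}\|_1\le\|h_T\|_1. \qquad ∎
$$

**Proposition 2.1.** *The following values of $\gamma$ are admissible:*

*(i) the original value (3), if $B_a$ has orthogonal columns and $\delta_{B_a,2s}<1$;*

*(ii) any $\gamma\ge\sigma_{\max}(B_a)/\sigma_{\min}(B_a)$, if $B_a$ has independent columns;*

*(iii) $\gamma=(1+\delta_{B_a,2s})/(1-\sqrt2\,\delta_{B_a,2s})$, if $\delta_{B_a,2s}<1/\sqrt2$.* ∎

By (ii), every basis has an admissible $\gamma$. In particular, (3) is admissible when $\delta_{B_a,2s}$ is replaced by its upper bound $\delta_{B_a,q}$, if this is below 1. Mou and Shi also bound the RIC through the extreme singular values when they check their hypotheses numerically. Appendix C contains the proof.

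For a given $\gamma$, and with $\delta=\delta_{3s}$, the original constants are

$$
\alpha_1=\frac{\eta}{1-\eta^2},\qquad \alpha_2=\frac{\sqrt2\,\eta}{1-2\eta^2},
$$

$$
a=(1+\alpha_1+\alpha_2)\gamma^2+2\alpha_2+2,\qquad c=1-\gamma^2\alpha_1\alpha_2-\alpha_2^2,
$$

$$
C_a=\frac{(1+\gamma^2)(1+\alpha_2)\sqrt{1+\delta}}{c-a\delta},\qquad
C_m=\frac{\sqrt{1+\delta}+\Big(\delta+\dfrac{\gamma^2\alpha_1+\alpha_2}{1+\gamma^2}\Big)C_a}{1-\delta}.
$$

**Theorem 2.2.** *Let $y=m_0+a_0$, where $m_0=B\theta_0$, $a_0=B_a\theta_{a0}$, and $\|\theta_{a0}\|_0\le s$. Let $m^*=B\theta^*$ and $a^*=B_a\theta_a^*$ come from any minimizer of Problem (1). Let $\gamma$ be admissible, and put*

$$
\delta=\delta_{3s},\qquad \zeta=(1+\gamma)\eta,\qquad \Delta=(1-\delta)(1-\zeta^2)-\delta\gamma^2 .
$$

*(i) If $\delta<1$ and $\Delta>0$, then*

$$
\max\{\|a^*-a_0\|,\ \|m^*-m_0\|\}\le\epsilon_1/\sqrt\Delta .
$$

*(ii) Assume the original hypotheses $\mu<n/(2rsl)$, $c>0$, and $\delta<c/a$. Then (i) applies and $1\le1/\Delta\le\min\{C_a,C_m\}$. In particular,*

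$$
\|a^*-a_0\|\le C_a\epsilon_1,\qquad \|m^*-m_0\|\le C_m\epsilon_1. \qquad ∎
$$

Theorem 2.2 is deterministic, so the distribution of $A$ plays no role. Part (ii) is the original guarantee, and it follows from the stronger part (i) by comparing numbers. If $y'$ also contains noise of norm at most $\epsilon_1$, the same proof gives the bounds with $2\epsilon_1$ in place of $\epsilon_1$. Appendix B contains the proof.

### 2.4 Discussion

#### 2.4.1 Scope of the correction

Just before its Eq. (17), the original proof sets $\langle B_au,B_av\rangle=0$ because $u$ and $v$ have disjoint supports. This rule is valid exactly when $B_a$ has orthogonal columns. For these bases, Theorem 2.2 and Proposition 2.1(i) give the original theorem with the original $\gamma$, for every $\delta_{B_a,2s}<1$.

For other bases the printed theorem can fail, and Proposition 2.1(ii) and (iii) supply valid replacements for (3). The range in (iii) is nearly the largest possible. It ends at $1/\sqrt2\approx0.707$, and Example 3.1 shows that no bound on $\delta_{B_a,2s}$ above $5/7\approx0.714$ suffices. We do not decide for which non-orthogonal bases the value (3) could be kept.

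#### 2.4.2 Size of the constants

Take an orthonormal $B_a$ and let $\eta\to0$. The original theorem then requires $\delta<1/3$ and gives $C_a=2\sqrt{1+\delta}/(1-3\delta)$. Theorem 2.2(i) requires only $\delta<1/2$ and gives the constant $1/\sqrt{1-2\delta}$ for both components.

## 3 Counterexamples

Both examples use $r=s=\mu=1$ and the constant background $B=\mathbf 1=(1,\dots,1)^T$. They adapt the rank-one constructions of Davies and Gribonval (2009) and Cai and Zhang (2014).

### 3.1 A non-orthogonal anomaly basis

**Example 3.1.** Let $n\ge1000$, $v=(3,1,1,0,\dots,0)^T$, and $B_a=(I+nvv^T)^{-1}$. This matrix differs from the identity only in its leading $3\times3$ block, so $l=3$. For a 2-sparse $x$ we have $\langle v,x\rangle^2\le10\|x\|^2$. Since $B_a$ is the identity on $v^\perp$ and contracts $v$,

$$
\|x\|^2\ge\|B_ax\|^2\ge\|x\|^2-\langle v,x\rangle^2/11\ge\|x\|^2/11 .
$$

Thus $\delta_{B_a,2}\le10/11$, and (3) gives $\gamma^2\le21$. From $\eta^2\le0.003$ we get $\alpha_1<0.055$, $\alpha_2<0.078$, $c>0.9$, and $a<26$. The original hypotheses therefore hold whenever $0<\delta_3\le0.03$, under either RIC convention. By Theorem 2.1, a Gaussian matrix with $O(\ln n)$ rows achieves this with high probability.

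Let $w=B_a^{-1}\mathbf 1=\mathbf 1+5nv$. Its first entry is $15n+1$, and its other entries are positive with sum $11n-1$. Take $\theta_0=0$ and $\theta_{a0}=w_1e_1$. The pair $(1,\theta_{a0}-w)$ represents the same signal, so every minimizer of Problem (1) has $\|\theta_a^*\|_1\le11n-1$. Hence

$$
\|a^*-a_0\|\ge\sigma_{\min}(B_a)\,\|\theta_a^*-\theta_{a0}\|\ge\frac{4n+2}{11n+1}>\frac13
$$

for every $\epsilon_1$. This contradicts the printed bound when $\epsilon_1$ is small.

The same argument works for $v=(t,1,1,0,\dots,0)^T$ and $B_a=\lambda(I+Kvv^T)^{-1}$, where $2<t\le3$, $K(t^2-4)>n$, and $\lambda^2=2(t^2+2)/(t^2+3)$. In that case $\delta_{B_a,2}\le(t^2+1)/(t^2+3)$, which tends to $5/7$ as $t\to2$. ∎

### 3.2 The RIC without squares

**Example 3.2.** Suppose both RICs are defined without squares. Take $B_a=\frac2{21}\operatorname{diag}(1,20,\dots,20)$, whose RIC is then $19/21$. Formula (3) gives $\gamma^2=20$, so $c/a\to1/22>0.045$ as $n\to\infty$.

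Let $v$ be the unit vector whose first 20 entries alternate between $\pm1/\sqrt{20}$. Let the rows of $A/1.04$ be an orthonormal basis of $v^\perp$. If $y=\theta\mathbf 1+x$ with $x$ 3-sparse, then

$$
\langle v,y\rangle^2=\langle v,x\rangle^2\le0.15\|x\|^2,\qquad \|y\|^2\ge(1-3/n)\|x\|^2 .
$$

Since $1.04\sqrt{0.85}>0.958$, the unsquared RIC of $A$ on $MS_3$ is below $0.042$ for large $n$. So the original numerical hypotheses hold.

However, $w=B_a^{-1}v$ satisfies $AB_aw=0$ and $\sum_{i>1}|w_i|=\frac{19}{20}|w_1|$. As in Example 3.1, the error for $\theta_{a0}=w_1e_1$ stays bounded away from zero as $\epsilon_1\to0$. The strict inequalities survive small perturbations of $A$ and its kernel, so a Gaussian $(n-1)\times n$ matrix gives a counterexample with positive probability. ∎

## 4 Conclusion

The CSSD guarantee follows from two facts. The background error and the anomaly error cannot cancel each other, and their sum is the mean of a random smooth plus sparse signal with small variance. This argument improves the original constants and identifies a sufficient condition on the anomaly basis. Whether it extends to the Kronecker version of CSSD is a question for future work.

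## 5 Appendices

### Appendix A. Proof of Theorem 2.1

We apply the standard net argument (Baraniuk et al., 2008; Vershynin, 2018) to whole signals rather than to their two components. The set $MS_k$ is a union of $\binom qk\le(en/k)^k$ subspaces of dimension at most $r+k$. In the unit sphere of each, choose a maximal $1/4$-separated set. It is a $1/4$-net, and comparing volumes shows that it has at most $9^{r+k}$ points.

Put $G=I-A^TA$. All these points satisfy $|\langle x,Gx\rangle|\le\delta/2$, except with probability at most

$$
2(en/k)^k\,9^{r+k}e^{-2c_1p}\le e^{-c_1p}.
$$

Suppose they do, and fix one subspace. Let $\rho$ be the norm of the symmetric form $\langle\cdot,G\,\cdot\rangle$ on it. Then $\rho=|\langle y,Gy\rangle|$ for some unit vector $y$ in the subspace. For a net point $x$ within $1/4$ of $y$,

$$
\rho\le|\langle x,Gx\rangle|+|\langle y-x,G(y+x)\rangle|\le\delta/2+\rho/2 .
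$$

Hence $\rho\le\delta$. ∎

### Appendix B. Proof of Theorem 2.2

**Part (i).** Let $T$ be the support of $\theta_{a0}$, and put

$$
h=\theta_a^*-\theta_{a0},\quad L=\|h_{T^c}\|_1,\quad R^a=B_ah,\quad R^m=m^*-m_0,\quad R=R^m+R^a .
$$

Let $M$ be the larger and $N$ the smaller of $\|R^a\|$ and $\|R^m\|$.

*Step 1: Optimality.* The minimizer is feasible, so $\|AR\|\le\epsilon_1$. The true coefficients are feasible too, so, as in Candès et al. (2006),

$$
\|\theta_{a0}\|_1\ge\|\theta_{a0}+h\|_1\ge\|\theta_{a0}\|_1-\|h_T\|_1+L .
$$

Thus $L\le\|h_T\|_1\le\sqrt s\,\|h_T\|$, and admissibility gives

$$
\beta L\le\gamma\sqrt s\,\|R^a\|. \tag{4}
$$

*Step 2: The two errors do not cancel.* The support of $B_ah_T$ has at most $sl$ points, and outside it $R^a$ agrees with $B_ah_{T^c}$. Since $\|b_i\|_1\le\sqrt l\,\beta$, Eq. (4) gives

$$
\|R^a\|_1\le\sqrt{sl}\,\|R^a\|+\sqrt l\,\beta L\le(1+\gamma)\sqrt{sl}\,\|R^a\| .
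$$

By Eq. (2), $|\langle R^m,R^a\rangle|\le\|R^m\|_\infty\|R^a\|_1\le\zeta MN$. Completing the square, as in the original Lemma 6.2, we get

$$
\|R\|^2\ge M^2+N^2-2\zeta MN\ge(1-\zeta^2)M^2. \tag{5}
$$

*Step 3: Sampling the residual.* Let the random vector $X$ equal $L\operatorname{sign}(h_i)\,b_i$ with probability $|h_i|/L$, for $i\notin T$. If $L=0$, let $X=0$. Then $\mathbb EX=B_ah_{T^c}$ and $\|X\|\le\beta L$. With independent copies $X_1,\dots,X_s$, set

$$
Y=R^m+B_ah_T+\frac1s\sum_{j=1}^sX_j .
$$

Then $\mathbb EY=R$. Variances of independent vectors add, so Eq. (4) gives

$$
\mathbb E\|Y\|^2\le\|R\|^2+\beta^2L^2/s\le\|R\|^2+\gamma^2M^2. \tag{6}
$$

Let $Y'$ be an independent copy of $Y$. Together, $Y$ and $Y'$ use the columns of $B_a$ indexed by $T$ and at most $2s$ others. Hence $Y\pm Y'\in MS_{3s}$ for every outcome. With $G=I-A^TA$, independence, polarization, and the RIP give

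$$
\begin{aligned}
\|R\|^2-\|AR\|^2&=\mathbb E\langle Y,GY'\rangle\\
&=\tfrac14\,\mathbb E\big[\langle Y+Y',G(Y+Y')\rangle-\langle Y-Y',G(Y-Y')\rangle\big]\\
&\le\tfrac\delta4\,\mathbb E\big[\|Y+Y'\|^2+\|Y-Y'\|^2\big]=\delta\,\mathbb E\|Y\|^2 .
\end{aligned}
$$

Using Eq. (6) and then Eq. (5), we conclude that

$$
\epsilon_1^2\ge\|AR\|^2\ge(1-\delta)\|R\|^2-\delta\gamma^2M^2\ge\Delta M^2. \qquad ∎
$$

**Part (ii).** Here $0<\eta<1/\sqrt2$ and $\delta<c/a<1$. Put $F=\eta^2(1+\alpha_1+\alpha_2)/(\alpha_1\alpha_2)$. Using $2\eta^4\le\sqrt2\,\eta^3$ and $2\eta^3\ge\eta^2-\eta/8$, we have

$$
\sqrt2\,F=1+(1+\sqrt2)\eta-3\eta^2-(2+\sqrt2)\eta^3+2\eta^4\le1+2.54\eta-4\eta^2<1.41 .
$$

So $F<1$. Apply the Cauchy–Schwarz inequality $(1+\gamma)^2\le(x+\gamma^2z)(1/x+1/z)$ with $x=\alpha_2(1+\alpha_2)$ and $z=\alpha_1\alpha_2$. Since $x+\gamma^2z=1+\alpha_2-c$, this gives

$$
\zeta^2\le F\,\frac{1+\alpha_2-c}{1+\alpha_2}\le1-\frac c{1+\alpha_2}<1 .
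$$

Also $a\ge(1+\alpha_2)(1+\gamma^2)$. Therefore

$$
1\ge\Delta\ge1-\zeta^2-(1+\gamma^2)\delta\ge\frac{c-a\delta}{1+\alpha_2}>0 .
$$

Hence part (i) applies, and $C_a\ge(1+\gamma^2)/\Delta$. Finally, $\zeta^2\le\zeta=\gamma\eta+\eta\le\gamma^2\alpha_1+\alpha_2$, so

$$
C_m\ge1+\frac{(1+\gamma^2)\delta+\zeta^2}{\Delta}\ge1+\frac{1-\Delta}{\Delta}=\frac1\Delta. \qquad ∎
$$

### Appendix C. Proof of Proposition 2.1

Write $d=\delta_{B_a,2s}$, so that $\beta^2\le1+d$.

(i) Orthogonality gives $\|B_ah\|^2\ge\|B_ah_T\|^2\ge(1-d)\|h_T\|^2$.

(ii) We have $\|B_ah\|\ge\sigma_{\min}(B_a)\|h_T\|$ and $\beta\le\sigma_{\max}(B_a)$.

(iii) This part only widens the choice of $\gamma$. The threshold $1/\sqrt2$ is due to Cai and Zhang (2014), and we use their polytope idea in dual form.

We may assume that $T$ indexes the $s$ largest entries of $h$ in absolute value. This replacement preserves $\|h_{T^c}\|_1\le\|h_T\|_1$ and does not decrease $\|h_T\|$. Put $u=h_T$ and $w=(I-B_a^TB_a)u$. Let $S$ index the $s$ largest entries of $w$ in absolute value outside $T$, or all of them if there are fewer than $s$.

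The numbers $|h_i|$ with $i\notin T$ are at most $\|u\|_1/s$, and their sum is at most $\|u\|_1$. Thus

$$
|\langle w,h_{T^c}\rangle|\le\|u\|_1\|w_S\|_1/s\le\|u\|\,\|w_S\| .
$$

The principal submatrix of $I-B_a^TB_a$ on $T\cup S$ has norm at most $d$, so

$$
\langle w,h\rangle\le\|u\|\,(\|w_T\|+\|w_S\|)\le\sqrt2\,\|u\|\,\|w_{T\cup S}\|\le\sqrt2\,d\,\|u\|^2 .
$$

Since $\langle w,h\rangle=\|u\|^2-\langle B_au,B_ah\rangle$, we obtain

$$
(1-\sqrt2\,d)\|u\|^2\le\langle B_au,B_ah\rangle\le\sqrt{1+d}\,\|u\|\,\|B_ah\| .
$$

Together with $\beta\le\sqrt{1+d}$, this proves the claim. ∎

## References

Bandeira, A. S., Scheinberg, K., & Vicente, L. N. (2013). On partial sparse recovery. arXiv:1304.2809.

Baraniuk, R., Davenport, M., DeVore, R., & Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3), 253–263.

Bickel, P. J., Ritov, Y., & Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 1705–1732.

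Cai, T. T., & Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1), 122–132.

Candès, E. J., Romberg, J. K., & Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59(8), 1207–1223.

Davies, M. E., & Gribonval, R. (2009). Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Transactions on Information Theory*, 55(5), 2203–2214.

Lecué, G., & Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19(3), 881–904.

Mou, S., & Shi, J. (2022). Compressed smooth sparse decomposition. arXiv:2201.07404. Journal version: *INFORMS Journal on Data Science*, 2(1), 60–80 (2023).

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

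Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique.

Rudelson, M., & Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59(6), 3434–3447.

Tanner, J., & Vary, S. (2020). Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yan, H., Paynabar, K., & Shi, J. (2017). Anomaly detection in images with smooth background via smooth-sparse decomposition. *Technometrics*, 59(1), 102–114.
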